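# Untrimmed empirical likelihood test for a high-dimensional two-sample model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood ratio with a single Lagrange multiplier, used by Ciuperca and Salloum for a two-phase linear model with $p$ variables, stays finite even when one phase contains a single observation. It can therefore be maximized over all positions of the change, without trimming. We determine the null behaviour of this maximum. It is asymptotically an affine function, with slope $\log(n/p)$, of the length of the longest initial or final run of scores lying in an open half-space. For fixed $p$, a fixed design and errors with median zero, the limit law is that of the larger of two negative binomial variables. For a Gaussian design and any $p\to\infty$ with $p=o(n)$, it is that of the larger of two normal variables. In this case the maximum is attained about $2p$ observations from an end of the sample, and $2p$ is the sharp amount of trimming that removes it.

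## 1 Introduction

The moment at which a regression model may have changed is rarely known. One then computes a two-sample statistic at each candidate position $k$ and takes the largest value. For the empirical likelihood (EL) method, the usual statistic does not exist when one phase is too short, so the positions near the ends of the sample are discarded.

With a fixed number $p$ of variables, such trimmed maxima are studied by Zou et al. (2007), by Liu et al. (2008) for linear models, by Ciuperca and Salloum (2015a) for nonlinear models, and by Akashi et al. (2018) for autoregressions. The limit laws in these works come from a quadratic approximation of the EL ratio.

When $p$ grows with the sample size $n$, the available results concern a single EL ratio. Its asymptotic normality is obtained by Hjort et al. (2009) for $p=o(n^{1/3})$, by Chen et al. (2009) for rates approaching $n^{1/2}$, and by Shen and Xu (2026) for $p=o((n/\log n)^{2/3})$. For the two-sample model, Ciuperca and Salloum (2015b) obtain it when $p=o(n^{1/3})$ and $k$ is known and proportional to $n$.

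In this last paper, the Lagrange multipliers of the two phases are set equal. The restriction is made for simplicity, but it also removes the reason for trimming, since the long phase keeps the common multiplier bounded. We ask what the maximum over *all* $k$ does. We know of no answer in the literature, even for $p=1$.

The answer does not come from a quadratic approximation. It comes from the linear separability problem of Wendel (1962) and Cover (1965). That problem is known to decide whether an EL ratio is finite (Tsao, 2004) and whether a logistic maximum likelihood estimator exists (Candès and Sur, 2020). Here it determines the value of a finite statistic, including its fluctuations.

The model is
$$Y_i=\begin{cases}X_i^\top\beta^0+\varepsilon_i,&1\le i\le k^0,\\ X_i^\top\beta_2^0+\varepsilon_i,&k^0<i\le n,\end{cases}\tag{1.1}$$
with $X_i\in\mathbb R^p$ and $k^0$ unknown. The hypotheses are $H_0:\beta_2^0=\beta^0$ and $H_1:\beta_2^0\ne\beta^0$.

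Section 2 defines the statistic and lists notations and assumptions. Section 3 states the results, and Section 4 gives some critical values. The Appendix (Section 5) contains the proofs, followed by the lemmas they use.

## 2 Preliminaries

Let $z_i=z_i(\beta)=X_i(Y_i-X_i^\top\beta)$ and $z_i^0=X_i\varepsilon_i$. We set $\log y=-\infty$ for $y\le0$. The statistic of Ciuperca and Salloum (2015b) is
$$\mathrm{EL}_{nk}(\beta)=2\sup_\lambda\Big\{\sum_{i\le k}\log\Big(1+\frac nk\lambda^\top z_i\Big)+\sum_{j>k}\log\Big(1-\frac n{n-k}\lambda^\top z_j\Big)\Big\}.$$
Their equation for $\lambda$ is the first-order condition of this concave problem. With $r_k=(n-k)/k$, a change of variable gives
$$\mathrm{EL}_{nk}(\beta)=\sup_\mu\Big\{2\sum_{i\le k}\log(1+r_k\mu^\top z_i)+2\sum_{j>k}\log(1-\mu^\top z_j)\Big\}.\tag{2.1}$$
We study
$$M_n(\beta)=\max_{1\le k<n}\mathrm{EL}_{nk}(\beta),$$
and denote by $\hat k$ any maximizer. As in that paper, $\beta$ is a given or previously estimated value and is not profiled out. Reversing the order of the observations exchanges $k$ and $n-k$.

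### 2.1 Notations

The letters $c,C$ denote positive constants that may vary from line to line. We write $x_-=\max(-x,0)$, and "w.h.p." means with probability tending to one. Put
$$L=\log(n/p),\qquad L_1=L-\log L.$$
The sets $I_k=\{1,\dots,k\}$ and $J_k=\{k+1,\dots,n\}$ are called *end segments*. For a set of indices $I$, let
$$S_I=\sum_{i\in I}z_i,\qquad Q_I=\frac{\|S_I\|^2}{|I|},\qquad \kappa(I)=\max_{\|u\|=1}\min_{i\in I}u^\top z_i .$$
A superscript $0$ indicates that $z_i^0$ replaces $z_i$. The *separability time* is
$$\tau=\max\{k:\kappa^0(I_k)>0\}.$$
Let $\tau'$ be the same quantity for the reversed sample, and $T_n=\max(\tau,\tau')$.

Finally, $N_p$ is the number of tosses of a fair coin needed to obtain $p$ heads. Its mean and its variance both equal $2p$.

### 2.2 Assumptions

**(A1)** The errors are i.i.d., with a law not depending on $n$, mean zero, variance $\sigma^2$, $\mathbb E\varepsilon_1^4<\infty$ and $\mathbb P[\varepsilon_1=0]=0$.

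**(A2)** The number $p$ is fixed and the design is deterministic. There are $c_0,C_0,K_0>0$ such that, for every $n$ and every end segment $I$, we have $\sum_I\|X_i\|^4\le C_0|I|$. If $|I|\ge K_0$, the smallest eigenvalue of $\sum_IX_iX_i^\top$ is at least $c_0|I|$.

**(A3)** For each $K\ge p$, the determinants formed by $p$ of the first $K$ design vectors, or by $p$ of the last $K$, stay bounded away from zero as $n\to\infty$.

**(A4)** $p\to\infty$ and $p/n\to0$. The $X_i$ are i.i.d. $\mathcal N_p(0,\Sigma)$, with $\Sigma$ invertible, and are independent of the errors.

**(A5)** $\mathbb E\log^2|\varepsilon_1|<\infty$.

**(A6)** $\mathbb P[\varepsilon_1>0]=1/2$.

Assumptions (A2) and (A3) describe the fixed-dimensional case, and (A4) and (A5) the high-dimensional case. Assumption (A6) only serves to make the law of $\tau$ free of a given design.

## 3 Main Results

For $k\le\tau$, one can take $\mu$ in (2.1) of length $\sqrt{p/n}$, in a direction that has positive product with $z_1,\dots,z_k$. Each term of the first phase then contributes about $L$, while the whole second phase costs $O(p)$. Beyond $\tau$, no such direction exists. We therefore first recall the law of $\tau$.

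**Proposition 1** (Wendel, 1962; Cover, 1965). *Assume (A1) and let $k\le n$. Suppose either that (A4) holds, or that (A6) holds and $X_1,\dots,X_k$ are deterministic, any $\min(k,p)$ of them being linearly independent. Then*
$$\mathbb P[\tau\ge k]=2^{1-k}\sum_{j=0}^{p-1}\binom{k-1}{j}=\mathbb P[N_p\ge k].$$

The first theorem concerns fixed $p$. It allows an estimated parameter and a small change.

**Theorem 1.** *Assume (A1)–(A3) in model (1.1). Let $\hat\beta$ be any random vector such that*
$$D_n=n\max\big(\|\hat\beta-\beta^0\|^2,\|\hat\beta-\beta_2^0\|^2\big)=o_{\mathbb P}(\log n).$$
*Then $T_n=O_{\mathbb P}(1)$,*
$$M_n(\hat\beta)=T_n\log n+O_{\mathbb P}(1+D_n),$$
*and $\min(\hat k,n-\hat k)=T_n$ w.h.p.*

Under $H_0$ this applies to $\beta^0$ and to every $\sqrt n$-consistent estimator. It also shows that $\hat k$ ignores any change of size $o(\sqrt{\log n/n})$.

For growing $p$ we need three intermediate results. The first one localizes the maximum.

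**Proposition 2.** *Assume $H_0$, (A1) and (A4), and let $\eta>0$. Then, w.h.p.,*

*(i) $\mathrm{EL}_{nk}(\beta^0)\le kL+Cp$ for all $k\le3p$;*

*(ii) $\mathrm{EL}_{nk}(\beta^0)\le C_\eta(p+\log n)$ whenever $\min(k,n-k)\ge(2+\eta)p$.*

Under (A4), let $\rho_i=|\varepsilon_i|/\sigma$ and $G_i=\operatorname{sign}(\varepsilon_i)\Sigma^{-1/2}X_i$. The $n\times p$ matrix $G$ with rows $G_i^\top$ is standard Gaussian and independent of $\rho=(\rho_i)$. Both (2.1) and $\tau$ are invariant under invertible linear maps of the scores, so we may take $z_i^0=\rho_iG_i$.

Let $g\sim\mathcal N_n(0,\mathrm I)$ be independent of $(G,\rho)$, and define
$$\phi(x,b,\omega)=\max_y\{2\log(1+by)-\omega(y-x)^2\},\qquad\Gamma(b,\omega)=\mathbb E\,\phi(g_1,b\rho_1,\omega),$$
$$\Psi(k,t,\omega)=\omega p+k\,\Gamma(tr_k,\omega)+(n-k)\,\Gamma(t,\omega).$$
With $k$ real and $\mathcal D=[p,3p]\times[e^{-3L/4},e^{-L/4}]$, the centring constant is
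$$m_n=\max_{(k,t)\in\mathcal D}\ \min_{L_1\le\omega\le3L_1}\Psi(k,t,\omega).\tag{3.1}$$

**Proposition 3.** *Assume (A1), (A4) and (A5), and put $\Lambda=\mathbb E\log(\varepsilon_1^2/\sigma^2)$.*

*(i) $m_n=2p\,\{L-\log L+\Lambda-2-\log4+o(1)\}$.*

*(ii) Any solution $(k^*,t^*,\omega^*)$ of (3.1) satisfies $k^*\sim2p$, $t^*\sim\sqrt{2p/n}$ and $\omega^*\sim2L$.*

*(iii) Let $0<\eta\le1$. For $n$ large and every $(k,t)\in\mathcal D$, there is $\omega$ with $|\omega/L_1-2|\le\eta$ such that*
$$\Psi(k,t,\omega)\le m_n-\big(\eta L_1|k-2p|/2-Cp\big)_+ .$$

The next result is the main tool. It uses the comparison of Gordon (1985, 1988) on a problem and on its dual, an idea found in Stojnic (2013) and Thrampoulidis et al. (2015). For a single conic feasibility problem, Goldstein et al. (2017) show that the transition window has a Gaussian shape. We need a joint statement: inside the window, the outcome is decided by $\tau$. Put
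$$W_k=\sum_{i\le k}\Big((g_i)_-^2-\frac12\Big),\qquad W=W_{2p},\qquad\Theta=\frac{\tau-2p}{\sqrt p}.$$

**Proposition 4.** *Assume (A1) and (A4). Let $\mathcal C=\mathcal C_n\subset\mathbb R^n$ be nonempty sets, possibly depending measurably on $\rho$. Let $s\in\mathbb R$ and $\epsilon>0$.*

*(i) If $\operatorname{dist}(g,\mathcal C)^2\ge p+W+s\sqrt p/2-o_{\mathbb P}(\sqrt p)$, then*
$$\mathbb P[\Theta\le s-\epsilon\text{ and }Gu\in\mathcal C\text{ for some }\|u\|=1]\to0.$$

*(ii) If $\mathcal C$ is closed and convex and $\operatorname{dist}(g,\mathcal C)^2\le p+W+s\sqrt p/2+o_{\mathbb P}(\sqrt p)$, then*
$$\mathbb P[\Theta\ge s+\epsilon\text{ and }Gu\notin\mathcal C\text{ for all }\|u\|\le1]\to0.$$

We can now state the principal result. It requires no growth condition beyond $p=o(n)$.

**Theorem 2.** *Assume $H_0$, (A1), (A4) and (A5). Then*
$$M_n(\beta^0)=m_n+L\,(T_n-2p)+o_{\mathbb P}(L\sqrt p),$$
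*and $\min(\hat k,n-\hat k)/p\to2$ in probability.*

The limit laws follow from the two theorems and Proposition 1.

**Corollary 1.** *(i) Under the conditions of Theorem 1 and (A6),*
$$M_n(\hat\beta)/\log n\xrightarrow{\ \mathcal L\ }\max(N_p,N_p'),$$
*where $N_p'$ is an independent copy of $N_p$.*

*(ii) Under the conditions of Theorem 2,*
$$\frac{M_n(\beta^0)-m_n}{\sqrt{2p}\,\log(n/p)}\xrightarrow{\ \mathcal L\ }\max(\xi,\xi'),$$
*where $\xi,\xi'$ are independent $\mathcal N(0,1)$. If (A6) also holds, the conditional law given the design converges in probability to the same limit.*

The last assertion covers a design that is drawn once and then kept fixed.

**Corollary 2.** *Under the conditions of Theorem 2, let $M_n^{(a)}$ be the maximum of $\mathrm{EL}_{nk}(\beta^0)$ over $ap\le k\le n-ap$. If $0<a<2$, then $M_n^{(a)}=M_n(\beta^0)$ w.h.p. If $a>2$, then $M_n^{(a)}/M_n(\beta^0)\to0$ in probability.*

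**Remark.** At a known $k$ proportional to $n$, Ciuperca and Salloum (2015b) obtain the centring $p$. For the maximum, the centring is larger by a factor of about $2\log(n/p)$. Theorem 2 uses the Gaussian design and the true parameter. We do not prove it for other designs or for an estimated parameter.

## 4 Numerical illustration

By Corollary 1(i), for an integer $m$, the test rejecting $H_0$ when $M_n>(m+\frac12)\log n$ has asymptotic size $1-\mathbb P[N_p\le m]^2$. The table gives the smallest $m$ for which this is below $0.05$.

| $p$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $m$ | 6 | 9 | 12 | 17 |
| asymptotic size | 0.031 | 0.039 | 0.038 | 0.048 |

These values come from Proposition 1; no simulation was run. The normalizations are logarithmic, so convergence may be slow. In Corollary 1(ii), $m_n$ must be computed from (3.1), since the remainder in Proposition 3(i) need not be $o(L\sqrt p)$.

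## 5 Appendix

### 5.1 Proposition and Theorem proofs

For a constant $c\in(0,1]$, we call a set $I$ *regular* if $\|S_I\|\le c^3|I|/8$ and, for every unit vector $u$, at least $c|I|$ indices $i\in I$ satisfy $|u^\top z_i|\ge c$.

**Proof of Theorem 1.** Write $z_i=z_i(\hat\beta)=z_i^0+e_i$, where $\|e_i\|\le\|X_i\|^2\sqrt{D_n/n}$. By (A2), for all end segments,
$$\sum_I\|e_i\|\le C|I|\sqrt{D_n/n},\qquad Q_I\le2Q_I^0+CD_n.\tag{5.1}$$

*Step 1: long segments.* We have $\mathbb E\|S_I^0\|^4\le C|I|^2$. By Doob's inequality, the maximum of $(Q_I^0)^2$ over end segments with $2^j\le|I|<2^{j+1}$ has bounded mean. Summing over $j$ gives
$$\max_IQ_I^0=O_{\mathbb P}(\sqrt{\log n}),\qquad\mathbb E\max_{|I|\ge K}\big(\|S_I^0\|/|I|\big)^4\le C/K^2.$$

Choose $a>0$ with $\mathbb P[|\varepsilon_1|\ge a]\ge1/2$. After centring, the matrix $\sum_IX_iX_i^\top1_{|\varepsilon_i|\ge a}$ has mean squared Frobenius norm at most $C_0|I|$. Let $K\ge K_0$. The same dyadic argument shows that, with probability at least $1-C/K$,
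$$\sum_I(u^\top X_i)^21_{|\varepsilon_i|\ge a}\ge c_0|I|/4\quad\text{for all }\|u\|=1\text{ and all end segments with }|I|\ge K.$$
By the Cauchy–Schwarz inequality and (A2), at least $(c_0/8)^2|I|/C_0$ terms of this sum are then at least $c_0/8$. By (5.1), the proportion of $i\in I$ for which $\|e_i\|$ exceeds a given constant is uniformly $o_{\mathbb P}(1)$.

Hence, with probability at least $1-C/K-o(1)$, all end segments of length at least $K$ are regular, both for $(z_i^0)$ and for $(z_i)$. On this event $\tau,\tau'<K$, since (5.9) rules out $\kappa^0(I)>0$ for a regular set. Moreover, Lemma 1(i) gives
$$\max_{K\le k\le n-K}\mathrm{EL}_{nk}=O_{\mathbb P}(\sqrt{\log n}+D_n)=o_{\mathbb P}(\log n).$$

*Step 2: short segments.* Fix $k<K$. Then $Q_{J_k}=O_{\mathbb P}(1+D_n)$.

For vectors in general position, $\kappa$ is never zero. Indeed, if a unit vector $u$ has nonnegative products with all of them, those orthogonal to $u$ are linearly independent, and a small perturbation of $u$ makes all products positive. By continuity and compactness, (A1)–(A3) give $1/|\kappa^0(I_k)|=O_{\mathbb P}(1)$. Also $\kappa(I_k)-\kappa^0(I_k)=o_{\mathbb P}(1)$.

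If $k>\tau$, Lemma 1(i) therefore gives $\mathrm{EL}_{nk}=O_{\mathbb P}(1+D_n)$.

If $k\le\tau$, Lemma 1(ii) gives $\|\hat\mu\|^2=O_{\mathbb P}((1+D_n)/n)$, and then $\mathrm{EL}_{nk}\le k\log n+O_{\mathbb P}(1+D_n)$. For the reverse bound take $\mu=u/\sqrt n$, where $u$ attains $\kappa(I_k)$. The first sum in (2.1) is at least $k\log n-O_{\mathbb P}(1)$. Since $\max_j\|z_j\|=o_{\mathbb P}(\sqrt n)$, the second is w.h.p. at least
$$-\frac{2\|S_{J_k}\|}{\sqrt n}-\frac2n\sum_j\|z_j\|^2=-O_{\mathbb P}(1+D_n).$$

Thus $\mathrm{EL}_{nk}=1_{k\le\tau}\,k\log n+O_{\mathbb P}(1+D_n)$, and symmetrically at the other end. As $T_n\ge1$ and $K$ is arbitrary, the theorem follows. ∎

**Proof of Proposition 2.** We work on the events of Lemma 2. For $k\le3p$, Lemma 1(ii) gives a constant $K_1$ such that
$$\|\hat\mu\|\le K_1e^{-L/2},\qquad\mathrm{EL}_{nk}\le2k\log\big(1+Cnp\|\hat\mu\|/k^2\big)+Cp.\tag{5.2}$$
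Hence $\mathrm{EL}_{nk}\le kL+4k\log(3p/k)+Cp$, which proves (i).

For (ii), apply Lemma 1(i) to each phase. A phase $I$ of length at least $Kp$ contributes at most $CQ_I\le C(p+\log n)$. A shorter one contributes at most $2\|S_I\|/c_\eta\le C_\eta p$. ∎

**Proof of Proposition 3.** Write $k=\alpha p$, $nt^2=vp$, $\omega=wL_1$ and $\zeta=L_1(1-\alpha/2)$. On $\mathcal D$ we have $tr_k\ge e^{L/5}$ for $n$ large, and $2\log(tr_k)=L+\log(v/\alpha^2)+o(1)$. Lemma 3 gives, uniformly on $\mathcal D$ and for $1\le w\le3$,
$$\frac\Psi p=2L_1+(w-2)\zeta+\alpha\Big(\log\frac v{\alpha^2w}+\Lambda-1\Big)-v+o(1+v).\tag{5.3}$$
Let $m^\eta(k,t)$ be the minimum of $\Psi$ over $|w-2|\le\eta$. Taking $w=2\pm\eta$ gives
$$m^\eta/p\le2L_1-\eta|\zeta|+\alpha\log v-v/2+C.\tag{5.4}$$
At $(\zeta,v)=(0,2)$ we have $m^\eta/p\ge2L_1-C$. So $\zeta$ and $\log v$ are bounded at the maximizers of $m^\eta$.

Where they are bounded, $\alpha\to2$, and $\Psi/p-2L_1$ converges uniformly to
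$$R(\zeta,v,w)=(w-2)\zeta-2\log w+2\log v-v+2(\Lambda-1-\log4).$$
This function is strictly convex in $w$. Its minimum over $|w-2|\le\eta$ is at most $R(\zeta,v,2)$, which does not depend on $\zeta$, and equality holds exactly when $\zeta=1$. The limiting max-min problem therefore has the unique solution $(\zeta,v,w)=(1,2,2)$, with value $2(\Lambda-2-\log4)$. Taking $\eta=1$ proves (i) and (ii).

For any $\eta$ and $n$ large, the minimizing $w$ at a maximizer of $m^\eta$ is interior. Since $\Psi$ is convex in $\omega$, we have $m^\eta=m^1\le m_n$ at that point. Thus $m^\eta\le m_n$ on all of $\mathcal D$. By (5.4) and (i), also $m^\eta\le m_n-\eta p|\zeta|+Cp$. These two bounds give (iii). ∎

**Proof of Proposition 4.** Define
$$\Phi(\mathcal C)=\inf_{\|u\|=1}\operatorname{dist}(Gu,\mathcal C),\qquad\Phi^*(\mathcal C)=\sup_{\|w\|=1}\Big\{\inf_{y\in\mathcal C}w^\top y-\|G^\top w\|\Big\},\qquad d(\mathcal C)=\operatorname{dist}(g,\mathcal C).$$
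For closed convex $\mathcal C$, the separation theorem gives
$$\min_{\|u\|\le1}\operatorname{dist}(Gu,\mathcal C)=\Phi^*(\mathcal C)_+.\tag{5.5}$$
For a given $\mathcal C$, these quantities are 1-Lipschitz in $G$ or $g$, so their variances are at most one. We shall use the following fact: variables with bounded variances that tend to zero in probability also tend to zero in mean.

*Step 1: comparison.* Let $h\sim\mathcal N_p(0,\mathrm I)$ be independent of $g$. Gordon's inequality (Gordon, 1988, Lemma 3.1), in expectation form, states that for unit vectors $u_a$ and continuous functions $c_a$,
$$\mathbb E\inf_a\max_{\|w\|=1}\{w^\top Gu_a+c_a(w)\}\ge\mathbb E\inf_a\max_{\|w\|=1}\{w^\top g+h^\top u_a+c_a(w)\}.$$
It passes from finite families to those below by separability and monotone convergence. For two sets $\mathcal C,\mathcal C'$ and a real $b$, it yields
$$\mathbb E\min\{\Phi(\mathcal C),\Phi(\mathcal C')+b\}\ge\mathbb E\min\{d(\mathcal C),d(\mathcal C')+b\}-\mathbb E\|h\|,\tag{5.6}$$
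$$\mathbb E\max\{\Phi^*(\mathcal C),\Phi^*(\mathcal C')+b\}\le\mathbb E\max\{d(\mathcal C),d(\mathcal C')+b\}-\mathbb E\|h\|.\tag{5.7}$$
For (5.6), take $a=(u,y)$, with $c_a(w)=-w^\top y$ for $y\in\mathcal C$ and $c_a(w)=b-w^\top y$ for $y\in\mathcal C'$. For (5.7), apply the inequality to $G^\top$, with $w$ as the outer variable. Then change signs and use $\inf_{y\in\mathcal C}w^\top(y-g)\le d(\mathcal C)$.

*Step 2: a set for which both comparisons are tight.* Let $k_0=\lfloor2p-p^{3/5}\rfloor$ and
$$\mathcal C_0=\{y:y_i\ge p^{-1/3}\text{ for }i\le k_0\}.$$
Write $\Phi_0,\Phi_0^*,d_0$ for the corresponding quantities. The sum $d_0^2=\sum_{i\le k_0}(g_i-p^{-1/3})_-^2$ has mean $p+(c+o(1))p^{2/3}$ with $c>0$, and $d_0^2-W$ has variance $o(p)$. So $a_n=(\mathbb Ed_0^2)^{1/2}-\sqrt p$ tends to infinity, and
$$d_0-a_n=\sqrt p+\frac W{2\sqrt p}+o_{\mathbb P}(1).\tag{5.8}$$
Put $e_n=\mathbb Ed_0-\mathbb E\|h\|$, which also tends to infinity. By (5.6) and (5.7), $\mathbb E\Phi_0^*\le e_n\le\mathbb E\Phi_0$. In particular, $\Phi_0>0$ w.h.p.

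By Proposition 1, $\tau\ge k_0$ w.h.p. There is then a direction having positive product with $G_1,\dots,G_{k_0}$. Moving a point $u$ of the unit ball in this direction until it reaches the sphere does not increase $\operatorname{dist}(Gu,\mathcal C_0)$. So (5.5) gives $\Phi_0=(\Phi_0^*)_+$.

Hence $\Phi_0=\Phi_0^*$ w.h.p., and the fact above gives
$$\mathbb E\Phi_0=e_n+o(1),\qquad\mathbb E\Phi_0^*=e_n+o(1).$$

*Step 3: comparison with $\mathcal C_0$.* Take $\mathcal C'=\mathcal C_0$ and $b=s/4-a_n$, and let $\mathbb E_\rho$ denote expectation given $\rho$. By Step 2, (5.6) and (5.7) become
$$\mathbb E_\rho\big(\Phi_0+b-\Phi(\mathcal C)\big)_+\le\mathbb E_\rho\big(d_0+b-d(\mathcal C)\big)_++o(1),$$
$$\mathbb E_\rho\big(\Phi^*(\mathcal C)-\Phi_0^*-b\big)_+\le\mathbb E_\rho\big(d(\mathcal C)-d_0-b\big)_++o(1).$$
By (5.8), the variable on the right is $o_{\mathbb P}(1)$ in the first line under the hypothesis of (i), and in the second line under that of (ii). Its conditional variance is at most 4, so its conditional mean is $o_{\mathbb P}(1)$ too. With $Z=\Phi_0-a_n$, we obtain
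$$\Phi(\mathcal C)\ge Z+s/4-o_{\mathbb P}(1)\ \text{ in case (i)},\qquad\Phi^*(\mathcal C)\le Z+s/4+o_{\mathbb P}(1)\ \text{ in case (ii)}.$$

*Step 4: identification of $Z$.* Let $k=\lceil2p+s\sqrt p\rceil$ and $\mathcal O=\{y:y_i\ge0\text{ for }i\le k\}$. Since $d(\mathcal O)^2=k/2+W_k$, this set satisfies both hypotheses.

If $\Theta\ge s$, then $\Phi(\mathcal O)=0$, so $-4Z\ge s-o_{\mathbb P}(1)$. If $\Theta<s$, the origin is a convex combination of $G_1,\dots,G_k$. Then $\Phi^*(\mathcal O)\ge0$, so $-4Z\le s+o_{\mathbb P}(1)$.

The sequence $\Theta$ is tight by Proposition 1. Letting $s$ run over fine finite grids gives $Z=-\Theta/4+o_{\mathbb P}(1)$. Step 3 and (5.5) now prove both assertions. ∎

**Proof of Theorem 2.** Let $M^-=\max_{k\le n/2}\mathrm{EL}_{nk}(\beta^0)$ and $U=(M^--m_n)/(L\sqrt p)$. We show that $U-\Theta\to0$ in probability. Since $\Theta$ is tight, it suffices to prove that, for all $s\in\mathbb R$ and $\epsilon>0$,
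$$\mathbb P[U\ge s,\ \Theta\le s-\epsilon]\to0\qquad\text{and}\qquad\mathbb P[U<s-\epsilon,\ \Theta\ge s+\epsilon]\to0.$$
At $\mu=tu$, the objective in (2.1) equals $f_{k,t}(Gu)$, where
$$f_{k,t}(y)=2\sum_{i\le k}\log(1+tr_k\rho_iy_i)+2\sum_{j>k}\log(1-t\rho_jy_j).$$
Note that $\log n=o(pL)$, as one sees by treating $p\le\sqrt n$ and $p>\sqrt n$ separately.

*Step 1: upper bound.* Let $x_n=m_n+sL\sqrt p$, so that $x_n\sim2pL$. By Proposition 2, w.h.p. only $k\in[p,3p]$ can contribute to $\{M^-\ge x_n\}$. For such $k$, (5.2) gives $\|\hat\mu\|\le K_1e^{-L/2}$. It also shows that $\|\hat\mu\|<e^{-3L/4}$ would imply $\mathrm{EL}_{nk}\le\frac32pL+Cp<x_n$.

So, w.h.p., $U\ge s$ implies that $Gu\in\mathcal C$ for some unit vector $u$, where
$$\mathcal C=\bigcup_{p\le k\le3p}\ \bigcup_{e^{-3L/4}\le t\le K_1e^{-L/2}}\{y:f_{k,t}(y)\ge x_n\}.$$
Let $y$ belong to the set indexed by $(k,t)$. Fix $\eta\in(0,1]$ and take $\omega$ from Proposition 3(iii). By the definition of $\phi$,
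$$x_n-\omega\|y-g\|^2\le F(k,tr_k,t,\omega),$$
with $F$ as in Lemma 4. That lemma gives, uniformly in $k,t,y$,
$$\begin{aligned}\|y-g\|^2&\ge p+W_k+\frac{x_n-\Psi(k,t,\omega)}\omega-o_{\mathbb P}(\sqrt p)\\&\ge p+W_k+\frac{s-\eta|s|}2\sqrt p+\frac\eta6\big(|k-2p|-N\big)_+-o_{\mathbb P}(\sqrt p),\end{aligned}$$
where $N=\lceil Cp/(\eta L_1)\rceil=o(p)$.

By Kolmogorov's inequality, $\max_{|k-2p|\le N}|W_k-W|=o_{\mathbb P}(\sqrt p)$. Outside this range, on either side, $W_k+\frac\eta6(|k-2p|-N)$ evolves as a random walk with positive drift, so it drops by at most $O_{\mathbb P}(1)$. As $\eta$ is arbitrary, $\mathcal C$ satisfies the hypothesis of Proposition 4(i). This proves the first limit.

*Step 2: lower bound.* Let $(k^*,t^*,\omega^*)$ solve (3.1). Put $B^*=t^*r_{k^*}$, which is of order $e^{L/2}$, and $k=\lceil k^*+s\sqrt p\rceil=2p+o(p)$. With $Y(x,b,\omega)$ the maximizer in the definition of $\phi$, set
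$$\tilde y_i=Y(g_i,B^*\rho_i,\omega^*)\quad(i\le k),\qquad\tilde y_j=-Y(-g_j,t^*\rho_j,\omega^*)\quad(j>k).$$
Let $c_1=\mathbb E(\tilde y_1-g_1)^2$ and $c_2=\mathbb E(\tilde y_n-g_n)^2$. We have $\partial_\omega\phi=-(Y-x)^2$, and $\omega^*$ is an interior minimizer for $n$ large. Therefore
$$k^*c_1+(n-k^*)c_2=p.$$
By (5.10) and dominated convergence, $\tilde y_1-g_1\to(g_1)_-$ in fourth mean. By (5.11), $\mathbb E(\tilde y_n-g_n)^4\le C(p/n)^2$. Hence $c_1\to1/2$, $c_2\to0$, and $\|\tilde y-g\|^2-W$ has variance $o(p)$. It follows that
$$\|\tilde y-g\|^2=p+W+s\sqrt p/2+o_{\mathbb P}(\sqrt p).$$

Define $y$ by multiplying the first $k$ coordinates of $\tilde y$ by $r_{k^*}/r_k=1+\delta$, where $\delta=O(p^{-1/2})$. Then
$$\|y-g\|^2-\|\tilde y-g\|^2=2\delta\sum_{i\le k}\tilde y_i(\tilde y_i-g_i)+\delta^2\sum_{i\le k}\tilde y_i^2=o_{\mathbb P}(\sqrt p),$$
because $\mathbb E|\tilde y_1(\tilde y_1-g_1)|\to\mathbb E[(g_1)_+(g_1)_-]=0$.

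By construction, $f_{k,t^*}(y)=F(k,B^*,t^*,\omega^*)+\omega^*\|\tilde y-g\|^2$. Lemma 3 gives $\Gamma(B^*,\omega^*)-\Gamma(t^*,\omega^*)=L-\omega^*/2+o(L)$. With Lemma 4 we get
$$\begin{aligned}f_{k,t^*}(y)&=m_n-\omega^*p+s\sqrt p\,(L-\omega^*/2)-\omega^*W+\omega^*\big(p+W+s\sqrt p/2\big)+o_{\mathbb P}(L\sqrt p)\\&=m_n+sL\sqrt p+o_{\mathbb P}(L\sqrt p).\end{aligned}$$
So $y$ belongs w.h.p. to the closed convex set $\{f_{k,t^*}\ge m_n+(s-\epsilon)L\sqrt p\}$. This set therefore satisfies the hypothesis of Proposition 4(ii), which proves the second limit.

*Step 3: conclusion.* We have shown that $M^-=m_n+L(\tau-2p)+o_{\mathbb P}(L\sqrt p)$. The same holds for $k\ge n/2$ with $\tau'$, and taking the larger value gives the expansion.

In particular, $M_n=2pL(1+o_{\mathbb P}(1))$. For any $\eta>0$, Proposition 2 then shows that $\min(\hat k,n-\hat k)$ lies w.h.p. between $(2-\eta)p$ and $(2+\eta)p$. ∎

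**Proof of the corollaries.** The variables $\min(\tau,\lfloor n/2\rfloor)$ and $\min(\tau',\lfloor n/2\rfloor)$ are independent, and they equal $\tau,\tau'$ w.h.p. Corollary 1 follows from the theorems, Proposition 1 and the central limit theorem for $N_p$. Under (A6), Proposition 1 applies conditionally on almost every Gaussian design, which gives the conditional statement. Corollary 2 follows from Theorem 2 and Proposition 2(ii). ∎

### 5.2 Lemmas

The first lemma is deterministic. Let $q(y)=\min(y^2,|y|)$, and let $\ell(I)=2\sup_\lambda\sum_I\log(1+\lambda^\top z_i)$ be the one-sample EL ratio.

**Lemma 1.** *(i) We have $\mathrm{EL}_{nk}\le\ell(I_k)+\ell(J_k)$. If $I$ is regular, then $\ell(I)\le CQ_I$. If $\kappa(I)<0$, then $\ell(I)\le2\|S_I\|/|\kappa(I)|$.*

*(ii) If $J_k$ is regular, the supremum in (2.1) is attained at some $\hat\mu$, and*
$$q(\|\hat\mu\|)\le C\,\frac{k+Q_{J_k}}{n-k},\qquad\mathrm{EL}_{nk}\le2k\log\Big(1+\frac{r_k\|\hat\mu\|\,\|S_{I_k}\|}k\Big)+CQ_{J_k}.$$

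**Proof.** We have $\log(1+y)\le y-q(y)/4$. For regular $I$, also $\sum_Iq(\lambda^\top z_i)\ge c^3|I|\,q(\|\lambda\|)$. Treating $\|\lambda\|\le1$ and $\|\lambda\|>1$ separately, we get
$$2\sum_I\log(1+\lambda^\top z_i)\le2\|\lambda\|\|S_I\|-\frac{c^3}2|I|\,q(\|\lambda\|)\le\frac{4Q_I}{c^3}-\frac{c^3}4|I|\,q(\|\lambda\|).\tag{5.9}$$
If $\kappa(I)<0$, the left side is finite only when $\|\lambda\|\le1/|\kappa(I)|$, and it is at most $2\lambda^\top S_I$. Maximizing the two sums of (2.1) separately completes (i).

For (ii), call these sums $A_1(\mu)$ and $A_2(\mu)$. Jensen's inequality gives $A_1(\mu)\le2k\log(1+r_k\|\mu\|\|S_{I_k}\|/k)$. Together with (5.9), this proves attainment and the second bound. By concavity and the first-order condition,
$$A_2(\hat\mu)\ge\hat\mu^\top\nabla A_2(\hat\mu)=-\hat\mu^\top\nabla A_1(\hat\mu)\ge-2k.$$
Now (5.9) gives the first bound. ∎

**Lemma 2.** *Assume (A1) and (A4), and let $z_i=\rho_iG_i$ and $\eta>0$. There are constants $C,K,c_\eta>0$ such that, w.h.p., for all end segments $I$:*

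*(a) $\|S_I\|^2\le C\max(|I|,p)(p+\log|I|)$, and $Q_{J_k}\le Cp$ for $k\le3p$;*

*(b) $I$ is regular if $|I|\ge Kp$;*

*(c) $\kappa(I)\le-c_\eta$ if $|I|\ge(2+\eta)p$.*

**Proof.** (a) Given $\rho$, the variable $\|S_I\|^2/\sum_I\rho_i^2$ has law $\chi^2_p$. By the strong law, w.h.p. $\sum_I\rho_i^2\le2\max(|I|,p)$ for all end segments. Apply $\mathbb P[\chi_p^2>2p+3x]\le e^{-x}$ with $x=p+2\log|I|$, and sum over $I$. The bound on $Q_{J_k}$ follows from $S_{J_k}=S_{I_n}-S_{I_k}$, since $\|S_{I_n}\|^2\le4np$ w.h.p.

(b) Choose $c\le1/4$ with $\mathbb P[\rho_1|g_1|\ge c]\ge1/2$. The sets $\{z:|u^\top z|\ge c\}$ have VC dimension $O(p)$. The largest deviation of their frequencies in $I$ from their probabilities thus has mean at most $C\sqrt{p/|I|}$, which is below $1/8$ for $K$ large. By the bounded differences inequality, it exceeds $1/4$ with probability at most $e^{-|I|/32}$. Sum over $|I|\ge Kp$. The condition on $\|S_I\|$ follows from (a) for $K$ large.

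(c) It suffices to treat initial segments. For small $a,\eta'>0$, the set $I'=\{i\le(2+\eta)p:\rho_i\ge a\}$ has w.h.p. at least $(2+\eta')p$ elements. Apply Gordon's bound (5.6), given $\rho$, with $b=0$ and $\mathcal C=\mathcal C'=\{y:y_i\ge0\text{ for }i\in I'\}$. It gives
$$\mathbb E_\rho\Phi(\mathcal C)\ge(|I'|/2-1)^{1/2}-\sqrt p\ge c\sqrt p .$$
The variance is at most one. So w.h.p. $\sum_{I'}(G_i^\top u)_-^2\ge c^2p/4$ for every unit vector $u$. Some $i\in I'$ then has $u^\top z_i\le-c_\eta$. ∎

The last two lemmas use an explicit form of $\phi$. Put $\nu=1/\omega\le1$, $a=1/b$ and $\pi(x)=(x+\sqrt{x^2+4\nu})/2$. Then
$$\pi(x)-\pi(-x)=x,\qquad\pi(x)\pi(-x)=\nu,\qquad x_+\le\pi(x)\le x_++\sqrt\nu.$$
The function
$$H(x)=\min_{y>0}\{(y-x)^2-2\nu\log y\}=\pi(-x)^2-2\nu\log\pi(x)$$
is convex, with $H'(x)=-2\pi(-x)$. We have
$$\phi(x,b,\omega)=2\log b-\omega H(x+a),\qquad Y(x,b,\omega)=x+\pi(-x-a).\tag{5.10}$$
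If $b|x|\le1/2$, then $Y-x=\nu/\pi(x+a)\le2b$. In all cases $Y-x\le1+|x|$. Hence
$$0\le Y-x\le2b(1+|x|)^2.\tag{5.11}$$
Finally, using $\pi(x+a)\le(1+a)(1+|x|)$ on the left and the choice $y=x_++\sqrt\nu$ on the right,
$$(x+a)_-^2-2\nu\big(\log(1+a)+|x|\big)\le H(x+a)\le H(x)\le(x_-+\sqrt\nu)^2-\nu\log\nu.\tag{5.12}$$

**Lemma 3.** *Assume (A1), (A4) and (A5). Uniformly for $L_1\le\omega\le3L_1$, $B\ge e^{L/5}$ and $0<t\le e^{-L/4}$,*
$$\Gamma(B,\omega)=2\log B-\frac\omega2-\log\omega+\Lambda-1+o(1),\qquad\Gamma(t,\omega)=-t^2(1+o(1)).$$

**Proof.** The identities for $\pi$ and the symmetry of $g_1$ give $\mathbb E\pi(g_1)^2=\frac12+\nu$ and $\mathbb E\log\pi(g_1)=\frac12\log\nu$. So $\mathbb EH(g_1)=\frac12+\nu-\nu\log\nu$. Next,
$$0\le\mathbb E[H(g_1)-H(g_1+a)]\le C\log(1+a),$$
by convexity if $a\le1$ and by (5.12) if $a>1$. Take $a=1/(B\rho_1)$. By (A5),
$$\mathbb E\log(1+a)\le e^{-L/10}+\mathbb E\big[(1+|\log\rho_1|)1_{\rho_1<e^{-L/10}}\big]=o(1/L).$$
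The first expansion now follows from (5.10).

For the second, put $\xi=bx\,1_{|bx|\le1/2}$. The choice $y=\xi/b$ gives a lower bound on $\phi$. The inequality $\log(1+by)\le(1-\xi)(1+by)-1-\log(1-\xi)$ gives an upper bound. Together,
$$2\xi-\xi^2-2|\xi|^3-\omega x^21_{|bx|>1/2}\le\phi(x,b,\omega)\le2bx-\xi^2+2|\xi|^3+3b^2/\omega.\tag{5.13}$$
With $x=g_1$ and $b=t\rho_1$, we have $\mathbb E\xi=0$ and $\mathbb E\xi^2=t^2+O(t^3)$. Hence $\Gamma(t,\omega)=-t^2+O(t^2/\omega+\omega t^3)$. ∎

**Lemma 4.** *Assume (A1), (A4) and (A5), and fix $K>0$. Uniformly for integers $k\le3p$, $B\ge e^{L/5}$, $0<t\le K\sqrt{p/n}$ and $L_1\le\omega\le3L_1$,*
$$\begin{aligned}F(k,B,t,\omega)&\equiv\sum_{i\le k}\phi(g_i,B\rho_i,\omega)+\sum_{j>k}\phi(-g_j,t\rho_j,\omega)\\&=k\Gamma(B,\omega)+(n-k)\Gamma(t,\omega)-\omega W_k+o_{\mathbb P}(L\sqrt p).\end{aligned}$$

**Proof.** Consider the two classes of functions of $(x,r)\in\mathbb R\times(0,\infty)$ given by
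$$\nu\{\phi(x,Br,\omega)-2\log B\}+x_-^2\qquad\text{and}\qquad\nu\,\phi(-x,tr,\omega).$$
By (5.10), their subgraphs form families definable in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure are VC classes (Laskowski, 1992). The VC indices are thus bounded independently of $n$.

For such a class with envelope $E$, the supremum of the absolute centred sums of $N$ i.i.d. terms has mean at most $C\sqrt N\,\|E\|_2$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This supremum is a submartingale in $N$. So it is $O_{\mathbb P}(\sqrt N\|E\|_2)$ simultaneously for all partial sums with at most $N$ terms.

By (5.10) and (5.12), an envelope of the first class is
$$CL^{-1/2}(1+|x|+|\log r|)+2|x|\min\big(|x|,e^{-L/5}/r\big).$$
Its norm tends to zero. With $N=3p$, the centred sums are $o_{\mathbb P}(\sqrt p)$.

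Put $\bar t=K\sqrt{p/n}$. By (5.13), an envelope of the second class is
$$C\bar t\,r|x|/L+C\bar t^{\,2}r^2(1+x^4).$$
Its norm is $o(\bar t\,)$. With $N=n$ and the indices reversed, the centred sums are again $o_{\mathbb P}(\sqrt p)$. Multiplying by $\omega$ proves the lemma. ∎
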